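# The $C^{2,1}$ barrier for Fischer–Burmeister merit functions on nonpolyhedral symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $k\ge1$ we determine all functions whose composition with the Fischer–Burmeister function of a symmetric cone is $C^k$. If the cone is not polyhedral, no merit function of this form is three times differentiable. On the other hand, the sum of the cubed absolute eigenvalues of the Fischer–Burmeister function is a merit function with a globally Lipschitz and semismooth Hessian. The best Lipschitz constant is of order $1+\log r$, where $r$ is the largest rank of an irreducible factor of the cone.

*Keywords:* Second-order cone; Symmetric cone; Merit function; Lipschitz Hessian; Triangular truncation

## 1. Introduction

Merit functions turn a nonlinear complementarity problem into an unconstrained minimization problem, and their smoothness decides which minimization methods apply. The scalar Fischer–Burmeister (FB) function $\sqrt{a^2+b^2}-a-b$ is not differentiable at the origin, but its square is $C^1$, and its higher even powers are as smooth as one wishes. On the nonnegative orthant, an outer function can therefore hide the nonsmoothness completely.

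Now let $K$ be a symmetric cone, that is, the cone of squares of a Euclidean Jordan algebra $V$. Examples are the second-order cone (SOC), the positive semidefinite cone, and products of these. The FB function

$$\phi_{\rm FB}(x,y):=(x^2+y^2)^{1/2}-(x+y)$$

vanishes exactly when $x,y\in K$ and $\langle x,y\rangle=0$; see [7,8]. We call $\Theta\circ\phi_{\rm FB}$ an *FB merit function* if $\Theta:V\to\mathbb R$ satisfies $\Theta(0)=0$ and $\Theta(s)>0$ for $s\ne0$.

The usual choice is $\psi_{\rm FB}:=\frac12\|\phi_{\rm FB}\|^2$. For the SOC, Chen and Tseng [3] showed that it is $C^1$, and Chen, Sun and Sun [2] that its gradient is globally Lipschitz and semismooth. The Lipschitz property was obtained for the semidefinite cone in [15] and for all symmetric cones in [9]. Methods such as cubic regularization [13] ask for more, namely a Lipschitz Hessian. Higher powers have been used to gain smoothness in other constructions, including modified complementarity functions [12], a merit function for linear programs [14], and a penalty function for semidefinite programs [17]. Those constructions are not functions of $\phi_{\rm FB}$.

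It is stated in [2, Lemma 3.3] that $\psi_{\rm FB}$ is $C^2$ away from the origin. This fails for the SOC in $\mathbb R^n$, $n\ge2$; see Remark 3.1. It does, however, raise a question that we have not found in the literature: *how smooth can a function of $\phi_{\rm FB}$ be?*

The purpose of this paper is to answer that question. For simple $V$, the answer depends on the behavior of $\Theta$ along the hypersurface $\Delta=\{s:\det s=0\}$. The composition $\Theta\circ\phi_{\rm FB}$ is $C^k$ if and only if $\Theta$ is $C^k$, its first $k$ normal derivatives vanish on $\Delta$, and its restriction to $\Delta$ is

- arbitrary, if $k=1$;
- a function of the eigenvalues, if $k=2$;
- constant, if $k\ge3$.

Theorem 3.1 gives this result for all $V$. The last condition is incompatible with being a merit function unless $K$ is polyhedral. The cause is a $2\times2$ phenomenon: the kink of $\phi_{\rm FB}$ moves the small eigenvalue at first order, the eigenvectors at second order, and the large eigenvalue at third order.

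The barrier is sharp. Theorem 3.2 shows that

$$\psi_3(x,y):=\tfrac13\operatorname{tr}|\phi_{\rm FB}(x,y)|^3$$

has a globally Lipschitz and semismooth Hessian on every symmetric cone, and it determines the order of the Lipschitz constant. The logarithm in that constant comes from triangular truncation, and our estimates adapt the classical dyadic and Hilbert matrix arguments for that operator [5,11]. Like $\psi_{\rm FB}$, the function $\psi_3$ has no spurious stationary points on monotone problems (Proposition 3.1).

## 2. Preliminaries

We equip $V$ with the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and denote its unit by $e$. We write $x\preceq y$ for $y-x\in K$, and use the same symbol for the order of self-adjoint operators. Put $L_xy:=x\circ y$ and $Q_x:=2L_x^2-L_{x^2}$. For an idempotent $c$, let $V(c,\lambda)$ be the $\lambda$-eigenspace of $L_c$, where $\lambda\in\{0,\frac12,1\}$.

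The algebra is a direct sum of simple ideals $J_a$. Let $r$ be the largest of their ranks, so that $K$ is polyhedral exactly when $r=1$. We set

$$\ell:=\lceil\log_2r\rceil,\qquad \gamma:=1+\sqrt2 .$$

Parts (a)–(d) below can be found in [6], and part (e) in [10,16].

**Property 2.1.**

(a) *Each $x$ equals $\sum\lambda_ic_i$ for some Jordan frame $\{c_i\}$. The frame gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ with $V_{ii}=\mathbb Rc_i$. On $V_{ij}=V_{ji}$, the operators $L_x$ and $Q_x$ act as $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. Moreover, $V_{ij}\neq\{0\}$ exactly when $c_i$ and $c_j$ lie in the same simple ideal.*

(b) *Let $i,j,l$ be distinct, $f\in V_{ij}$ and $f'\in V_{jl}$. Then $f^2=\frac12\|f\|^2(c_i+c_j)$, $f\circ f'\in V_{il}$, $f\circ(f\circ f')=\frac18\|f\|^2f'$, and $\|f\circ f'\|^2=\frac18\|f\|^2\|f'\|^2$.*

(c) *$Q_xK\subseteq K$ and $(Q_xy)^2=Q_xQ_yx^2$.*

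(d) *Each commutator $[L_x,L_y]$ is a derivation. If $V$ is simple, the connected group generated by the exponentials of derivations acts transitively on Jordan frames.*

(e) *If $\theta\in C^2(\mathbb R)$ and $g=\theta'$, then $\operatorname{tr}\theta(x)$ is $C^2$ with gradient $g(x)$. Its Hessian acts on $V_{ij}$ as the divided difference $g^{[1]}(\lambda_i,\lambda_j)$.*

By (a), $\|x\circ y\|\le\|x\|\|y\|$, the map $x\mapsto L_x$ preserves order, and

$$L_x^2\preceq L_{x^2}\quad(x\in V),\qquad L_{x^2}\preceq2L_x^2\quad(x\in K).\tag{1}$$

For a primitive idempotent $c$, the eigenvalues of $L_c$ give

$$\operatorname{dist}(s,V(c,0))^2\le2\langle L_cs,s\rangle=2\langle s^2,c\rangle.\tag{2}$$

By (b), every unit vector $m\in V_{ij}$ with $i\neq j$ is a scaled difference of two primitive idempotents:

$$m=(c_+-c_-)/\sqrt2,\qquad c_\pm:=\tfrac12(c_i+c_j\pm\sqrt2\,m).\tag{3}$$

For $f\in V_{1j}$ with $j\ne1$, the derivation $X_f:=4[L_f,L_{c_1}]$ satisfies

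$$X_fc_1=f,\qquad X_fc_j=-f,\qquad X_fc_i=0\quad(i\ne1,j).\tag{4}$$

We mostly work in the orthogonal coordinates $p=(x+y)/\sqrt2$, $q=(y-x)/\sqrt2$, and write

$$z:=(p^2+q^2)^{1/2},\qquad\phi:=z-\sqrt2\,p,\qquad\Psi(p,q):=\Theta(\phi).$$

Thus $\phi=\phi_{\rm FB}(x,y)$. The map $z$ is analytic on the dense open set $\Omega:=\{(p,q):\det(p^2+q^2)\neq0\}$. Subscripts denote derivatives in directions $\xi=(\xi_1,\xi_2)$ and $\eta=(\eta_1,\eta_2)$. Differentiating $z^2=p^2+q^2$ on $\Omega$ gives

$$\begin{aligned}
L_zz_\xi&=p\circ\xi_1+q\circ\xi_2,\\
L_zz_{\xi\eta}&=\xi_1\circ\eta_1+\xi_2\circ\eta_2-z_\xi\circ z_\eta,\\
L_zz_{\xi\xi\eta}&=-z_\eta\circ z_{\xi\xi}-2z_\xi\circ z_{\xi\eta}.
\end{aligned}\tag{5}$$

The next lemma collects estimates of the kind used in [3,7,9].

**Lemma 2.1.**

(a) *$\phi^2\preceq\gamma^2z^2$ everywhere.*

(b) *On $\Omega$ we have $L_p^2+L_q^2\preceq L_z^2$, $\|Dz\|\le1$, $\|D\phi\|\le\gamma$, and $\|L_zz_{\xi\eta}\|\le2\|\xi\|\|\eta\|$.*

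(c) *On $\Omega$ we have $\|D^n\phi\|\le C_n\lambda_{\min}(z)^{1-n}$ for every $n\ge1$, with constants $C_n$.*

**Proof.** (a) We have $\gamma^2z^2-\phi^2=\sqrt2(z+p)^2+\sqrt2\,\gamma q^2$.

(b) The self-adjoint operator $T=Q_{z^{-1/2}}(Q_p+Q_q)Q_{z^{-1/2}}$ preserves $K$ and fixes $z$. It therefore maps the compact neighborhood $\{u:-z\preceq u\preceq z\}$ of $0$ into itself, so $T\preceq I$. Hence $Q_p+Q_q\preceq Q_z$, which is the first inequality. The others follow from (5).

(c) Differentiate $z^2=p^2+q^2$ $n$ times and use induction, together with (b) and $\|L_z^{-1}\|=1/\lambda_{\min}(z)$. □

**Lemma 2.2.** *Let $u$ be a continuous map from $V\times V$ to a finite-dimensional normed space.*

(a) *If $u$ is $C^1$ on $\Omega$ and $Du$ has a limit along $\Omega$ at every point, then $u$ is $C^1$.*

(b) *If $u$ is $L$-Lipschitz on every segment contained in $\Omega$, then $u$ is $L$-Lipschitz.*

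**Proof.** A segment with an endpoint in $\Omega$ has only finitely many points outside $\Omega$. So the integral mean value formula in (a), written with the continuous extension of $Du$, holds on such segments, and so does the inequality in (b). By density they hold on all segments. □

## 3. Main results

We first classify the functions $\Theta$ for which $\Psi$ is $C^k$. Write $G:=\nabla\Theta$ and $H:=\nabla^2\Theta$ when these exist. Let $\Delta_a$ be the set of noninvertible elements of the algebra $J_a$. A *section* of $\Theta$ on $J_a$ is a function $J_a\ni u\mapsto\Theta(u+s')$ with $s'\perp J_a$ fixed. The relevant conditions are the following.

- **(N$_k$)** $D^j\Theta(s)[c,\dots,c]=0$ for $1\le j\le k$, whenever $c$ is a primitive idempotent and $c\circ s=0$.
- **(S)** For each $a$, the values on $\Delta_a$ of every section on $J_a$ depend only on the eigenvalues.
- **(C)** For each $a$, every section on $J_a$ is constant on $\Delta_a$.

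**Lemma 3.1.** *Suppose that $\Psi(\cdot,q)$ is $k$ times differentiable for every $q$. Then $\Theta$ is $k$ times differentiable and satisfies* (N$_k$). *If every $\Psi(\cdot,q)$ is $C^k$, so is $\Theta$.*

**Proof.** Given $s$, choose $t>0$ so large that $z:=s+\sqrt2\,te$ has all its eigenvalues above $t$. Put $p=te$ and $q=(z^2-p^2)^{1/2}$. Then $\phi=s$, and $D_p\phi=tL_z^{-1}-\sqrt2I$ is invertible. So $\phi(\cdot,q)$ has an analytic local inverse, and $\Theta$ inherits the regularity of $\Psi(\cdot,q)$ near $s$.

Now let $c$ be primitive with $c\circ s=0$. The map $t\mapsto|t|-\sqrt2t$ is a bijection of $\mathbb R$ fixing $0$, so some $p'\in V(c,0)$ satisfies $|p'|-\sqrt2p'=s$. Then

$$\Psi(p'+tc,0)=\Theta\big(s+(|t|-\sqrt2t)c\big).$$

The Taylor coefficients at $t=0$ from the two sides must agree. Since $(1-\sqrt2)^j\neq(-1-\sqrt2)^j$ for $j\ge1$, condition (N$_k$) follows. □

The next lemma is the source of the barrier. It concerns the algebra $\mathbb S^2$ of real symmetric $2\times2$ matrices, whose cone is isomorphic to the SOC in $\mathbb R^3$.

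**Lemma 3.2.** *Let $V=\mathbb S^2$ and $k\in\{2,3\}$, and suppose that every $\Psi(\cdot,q)$ is $k$ times differentiable. Put $u_\vartheta=(\sin\vartheta,\cos\vartheta)^{\rm T}$ and $T(\lambda,\vartheta):=\Theta(\lambda u_\vartheta u_\vartheta^{\rm T})$. Then $T$ does not depend on $\vartheta$. If $k=3$, then $T$ is constant.*

**Proof.** Fix $\sigma\ne0$. Near $\operatorname{diag}(0,\sigma)$ we use the analytic coordinates $(\mu,\lambda,\vartheta)$ given by

$$s=\mu(I-u_\vartheta u_\vartheta^{\rm T})+\lambda u_\vartheta u_\vartheta^{\rm T}.$$

By Lemma 3.1, the function $\Theta(s)-T(\lambda,\vartheta)$ and its first $k$ derivatives in $\mu$ vanish on $\{\mu=0\}$. Its Taylor polynomial of order $k$ at $(0,\sigma,0)$ is therefore zero, and

$$\Theta(s)=T(\lambda,\vartheta)+o(\|s-\operatorname{diag}(0,\sigma)\|^k).\tag{6}$$

Choose $\alpha\in\mathbb R$ with $\rho-\sqrt2\alpha=\sigma$, where $\rho=\sqrt{1+\alpha^2}$. Consider

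$$p=\begin{pmatrix}0&t\\t&\alpha\end{pmatrix},\qquad q=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad z^2=\begin{pmatrix}t^2&\alpha t\\\alpha t&\rho^2+t^2\end{pmatrix}.$$

For small $t$, the large eigenvalue of $z^2$ is analytic and equals $\rho^2+O(t^2)$. Since $\det z^2=t^2(1+t^2)$, the small eigenvalue is $\nu(t)^2$ for an analytic function $\nu(t)=t/\rho+O(t^3)$. Corresponding analytic eigenvectors are

$$w_1=(\cos\vartheta_0,-\sin\vartheta_0)^{\rm T},\qquad w_2=u_{\vartheta_0},\qquad\text{where }\tan2\vartheta_0=2\alpha t/\rho^2 .$$

Thus $\phi=S(t,|\nu(t)|)$, where $S(t,\tau)$ is analytic and has, in the basis $(w_1,w_2)$, the form

$$\begin{pmatrix}a_{11}(t)+\tau&a_{12}(t)\\a_{12}(t)&a_{22}(t)\end{pmatrix}.$$

Here $a_{11}(0)=0$, $a_{22}(0)=\sigma$, and

$$a_{12}=-\sqrt2\,w_1^{\rm T}pw_2=-\sqrt2\,t/\rho^2+O(t^2).$$

The angular coordinate of $S(t,\tau)$ is $\vartheta=\vartheta_0+\beta$, where $\tan2\beta=2a_{12}/(a_{22}-a_{11}-\tau)$. Also $\partial_\tau\lambda=\sin^2\beta$. For $|\tau|\le|\nu(t)|$ this gives

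$$\partial_\tau\vartheta=a_{12}/\sigma^2+O(t^2),\qquad\partial_\tau\lambda=a_{12}^2/\sigma^2+O(t^3).$$

Hence the coordinates of the two analytic curves $S_\pm(t):=S(t,\pm\nu(t))$ satisfy

$$\vartheta_+-\vartheta_-=-\frac{2\sqrt2}{\rho^3\sigma^2}\,t^2+O(t^3),\qquad\lambda_+-\lambda_-=\frac4{\rho^5\sigma^2}\,t^3+O(t^4).\tag{7}$$

The function $t\mapsto\Psi(p,q)$ equals $\Theta(S_+(t))$ for $t\ge0$ and $\Theta(S_-(t))$ for $t\le0$. All three functions are $k$ times differentiable at $0$, so they have the same Taylor polynomial of order $k$. By (6),

$$T(\lambda_+,\vartheta_+)-T(\lambda_-,\vartheta_-)=o(t^k).$$

Comparing the terms of order $t^2$ by means of (7) gives $\partial_\vartheta T(\sigma,0)=0$. The hypothesis is invariant under orthogonal conjugation, so $\partial_\vartheta T\equiv0$. If $k=3$, the terms of order $t^3$ then give $\partial_\lambda T(\sigma,0)=0$ for every $\sigma\ne0$. Thus $T$ is constant. □

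**Lemma 3.3.** *Suppose that every $\Psi(\cdot,q)$ is $k$ times differentiable. If $k\ge2$, then* (S) *holds. If $k\ge3$, then* (C) *holds.*

**Proof.** Let $\{c_i\}$ be a Jordan frame with $c_1\in J_a$, and let $s=\sum_{i\ge2}\sigma_ic_i$.

Take $j\neq1$ with $c_j\in J_a$, and $f\in V_{1j}$ with $\|f\|^2=2$. The span $B$ of $c_1,c_j,f$ is a subalgebra isomorphic to $\mathbb S^2$. Put $s'=s-\sigma_jc_j$ and choose $p'\in V(c_1+c_j,0)$ with $|p'|-\sqrt2p'=s'$. For $p,q\in B$ we have $\phi(p+p',q)=\phi(p,q)+s'$. So Lemma 3.2 applies to the function $\Theta(\cdot+s')$ on $B$.

If $k\ge3$, it gives $\langle G(s),c_j\rangle=0$ for every such $j$. Integrating in the variables $\sigma_j$ shows that each section takes its value at $0$ throughout $\Delta_a$. This is (C).

Now suppose only that $k\ge2$. Lemma 3.2 gives $\sigma_j\langle G(s),f\rangle=0$, and hence $\langle G(s),f\rangle=0$ by continuity. Together with (N$_1$), this shows that

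$$c\circ G(s)=0\quad\text{whenever $c$ is primitive and }c\circ s=0.\tag{8}$$

Apply (8) to the pair $(\exp(tX_f)c_1,\exp(tX_f)s)$ and differentiate at $t=0$. By (4),

$$f\circ G(s)=\sigma_j\,c_1\circ\big(H(s)f\big)\qquad(f\in V_{1j}).\tag{9}$$

Take the inner product with $f'\in V_{1i}$, where $i\ne1,j$, and then exchange the roles of $f$ and $f'$. Since $H(s)$ is symmetric,

$$2\langle G(s),f\circ f'\rangle=\sigma_j\langle H(s)f,f'\rangle=\sigma_i\langle H(s)f,f'\rangle .$$

Hence $\langle G(s),f\circ f'\rangle=0$ if $\sigma_i\neq\sigma_j$. By Property 2.1(b), these products span $V_{ij}$ when $c_i,c_j\in J_a$.

It follows that the $J_a$-components of $G(s)$ and $s$ have a common Jordan frame. Every derivation $X$ sends an idempotent $c$ into $V(c,\frac12)$. Therefore $\langle G(s),Xs\rangle=0$ for all derivations $X$ of $J_a$. Condition (S) now follows from Property 2.1(d). □

**Lemma 3.4.** *Let $\Theta\in C^2$ satisfy* (N$_2$) *and* (S). *If $c$ is a primitive idempotent and $c\circ s=0$, then $c\circ G(s)=0$ and $H(s)c=0$.*

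**Proof.** Write $c=c_1$ and $s=\sum_{j\ge2}\sigma_jc_j$. By continuity we may assume that all $\sigma_j\ne0$.

By (S), $\Theta(\exp(tX_f)s)$ is constant for $f\in V_{1j}$, so $\langle G(s),f\rangle=0$. With (N$_1$) this proves (8), and hence (9).

Taking the inner product of (9) with $c$ gives $H(s)c\perp V(c,\frac12)$. Differentiating the identity $\langle G(\cdot),c\rangle=0$ along $V(c,0)$ gives $H(s)c\perp V(c,0)$. Finally, (N$_2$) gives $H(s)c\perp c$. □

**Theorem 3.1.** *Let $K$ be a symmetric cone, let $k\ge1$, and let $\Theta:V\to\mathbb R$ be any function. The following are equivalent.*

(a) *$\Theta\circ\phi_{\rm FB}$ is $C^k$ on $V\times V$.*

(b) *For every $b\in V$, the function $\zeta\mapsto\Theta(\phi_{\rm FB}(\zeta,\zeta+b))$ is $C^k$.*

(c) *$\Theta$ is $C^k$ and satisfies* (N$_k$), *together with* (S) *if $k=2$ and* (C) *if $k\ge3$.*

**Proof.** Clearly (a) implies (b). Statement (b) says that every $\Psi(\cdot,q)$ is $C^k$, so it implies (c) by Lemmas 3.1 and 3.3.

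Assume (c). By Lemma 2.2(a), it suffices to show that the derivatives of $\Psi$ up to order $k$ converge as $(p,q)\in\Omega$ tends to an arbitrary point $(p_0,q_0)$. Let $z_0,\phi_0$ be the values of $z,\phi$ at that point.

Let $d$ be the spectral idempotent of $z_0$ for the eigenvalue $0$, and put $U:=V(d,1)=\ker L_{z_0}$. The space $U$ is spanned by primitive idempotents. Each such idempotent $c$ satisfies $\langle\phi_0^2,c\rangle=0$ by Lemma 2.1(a), so $c\circ\phi_0=0$ by (2). Moreover, $z_\xi$ is bounded and $L_zz_\xi$ converges by (5), so $L_{z_0}z_\xi$ converges. Thus

$$z_\xi\text{ and }\phi_\xi\text{ are bounded, and their components in }U^\perp\text{ converge.}\tag{10}$$

(i) *The case $k=1$.* By (N$_1$), $G(\phi_0)\perp U$. So $\Psi_\xi=\langle G(\phi),\phi_\xi\rangle$ converges by (10).

(ii) *The case $k=2$.* The first derivatives converge by (i). Put $v:=L_z^{-1}G(\phi)$. By (5),

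$$\Psi_{\xi\xi}=\langle H(\phi)\phi_\xi,\phi_\xi\rangle+\langle v,\xi_1^2+\xi_2^2\rangle-\langle L_vz_\xi,z_\xi\rangle.\tag{11}$$

Lemma 3.4 gives $H(\phi_0)U=\{0\}$ and $G(\phi_0)\in V(d,0)$. In particular, the first term converges by (10).

We claim that $v\to v_0:=L_{z_0}^\dagger G(\phi_0)$, where $\dagger$ denotes the pseudoinverse. Write $z=\sum z_ic_i$, and call $i$ *small* if $z_i$ belongs to the cluster of eigenvalues tending to $0$. Let $i,j$ be small, and let $c$ be $c_i$ or one of the idempotents $c_\pm$ in (3). By (2) and Lemma 2.1(a),

$$\operatorname{dist}(\phi,V(c,0))\le\sqrt2\,\gamma\max\{z_i,z_j\}.$$

By Lemma 3.4, the function $\langle G(\cdot),c\rangle$ and its gradient vanish on $V(c,0)$. Since $H$ is uniformly continuous on bounded sets, $\langle G(\phi),c\rangle=o(z_i+z_j)$, uniformly in $c$. By (3), the $V_{ij}$-component of $v$ tends to $0$.

The sum of these spaces $V_{ij}$ is the spectral subspace of $L_z$ for its eigenvalues tending to $0$. The inverse of $L_z$ on the orthogonal complement, extended by zero, converges to $L_{z_0}^\dagger$. This proves the claim.

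Since $v_0\in V(d,0)$, we have $L_{v_0}U=\{0\}$. By (10), the other two terms of (11) converge as well.

(iii) *The case $k\ge3$.* Let $s_a$ denote the $J_a$-component of $s$. Put

$$\Sigma_a:=\{s:s_a\in\Delta_a\},\qquad E_a(s):=\Theta(s)-\Theta(s-s_a).$$

Consider a point of $\Sigma_a$ at which $0$ is a simple eigenvalue of $s_a$. Nearby, the corresponding idempotent $c(s)$ is analytic, and $(s,t)\mapsto s+tc(s)$ is a local analytic diffeomorphism from $\Sigma_a\times\mathbb R$ to $V$. By (C) and (N$_k$), all derivatives of $E_a$ of order at most $k$ vanish at this point. Such points are dense in $\Sigma_a$, so these derivatives vanish on all of $\Sigma_a$.

Let $\delta_a$ be the least eigenvalue of $z_a$ in $J_a$. By Lemma 2.1(a), $\phi_a$ has an eigenvalue of modulus at most $\gamma\delta_a$. Hence $\operatorname{dist}(\phi,\Sigma_a)\le\gamma\delta_a$.

For $1\le n\le k$, the chain rule writes $D^n\Psi$ on $\Omega$ as a finite sum of terms

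$$D^j\Theta(\phi)\,[D^{n_1}\phi_{a_1},\dots,D^{n_j}\phi_{a_j}],\qquad n_1+\dots+n_j=n,\quad n_i\ge1.$$

Such a term converges if none of the numbers $\delta_{a_i}$ tends to $0$. Otherwise, choose $a$ among the $a_i$ with least $\delta_a$, so that $\delta_a\to0$. One argument of $D^j\Theta$ lies in $J_a$, so we may replace $\Theta$ by $E_a$. By Taylor's theorem, and Lemma 2.1(c) applied in each ideal, the term is $o(\delta_a^{k-j})\,O(\delta_a^{j-n})$. It therefore tends to $0$. □

**Corollary 3.1.** *If $K$ is not polyhedral, no FB merit function is three times differentiable. More precisely, for each FB merit function there is $b\in V$ such that $\zeta\mapsto\Theta(\phi_{\rm FB}(\zeta,\zeta+b))$ is not three times differentiable. If $K$ is polyhedral, there are $C^\infty$ FB merit functions.*

**Proof.** If $J_a$ has rank at least two, then $\Delta_a\ne\{0\}$. Condition (C) would force $\Theta$ to vanish on $\Delta_a$, so Lemma 3.3 proves the first two assertions. If $r=1$, apply Theorem 3.1 to $\Theta(s)=\sum_i\exp(-1/s_i^2)$, with each summand extended by $0$ at $s_i=0$. □

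The complementarity problem for the pair $(\zeta,\zeta+b)$ is the projection of $-b$ onto $K$. So the obstruction already occurs for this simplest strongly monotone problem.

**Remark 3.1.** For orthogonal primitive idempotents $c_1,c_2$ and $x=y=c_2+tc_1$, we have

$$\psi_{\rm FB}(x,y)=\text{const}+\tfrac12(\sqrt2|t|-2t)^2 .$$

This is not twice differentiable at $t=0$, contrary to [2, Lemma 3.3]. The main theorem of [2] remains true: the gradient is Lipschitz by [9], and locally Lipschitz semialgebraic maps are semismooth [1].

No other function of the Euclidean norm helps here. For $\Theta(s)=h(\|s\|)$, condition (N$_2$) at $s=\sigma c_2$ gives $h'(\sigma)=0$ for all $\sigma>0$. So an FB merit function of that form is never twice differentiable when $\dim V\ge2$.

We now show that the barrier is attained. The first lemma contains the triangular truncation estimate.

**Lemma 3.5.** *Let $z\in\operatorname{int}K$ and $-z^2\preceq w\preceq z^2$. Then $v:=L_z^{-1}w$ satisfies*

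$$v^2\preceq(1+3\ell)^2z^2,\qquad\|L_vL_z^{-1}\|\le\sqrt2\,(1+3\ell).$$

**Proof.** The second inequality follows from the first by (1). For the first, we may assume that $V$ is simple. Define

$$N(u):=\sup_c\big(\langle u^2,c\rangle/\langle z^2,c\rangle\big)^{1/2},$$

where $c$ runs over the primitive idempotents. This is a norm because $L_c\succeq0$. Also, $N(u)\le t$ if and only if $u^2\preceq t^2z^2$.

Write $z=\sum z_ic_i$ with $z_1\le z_2\le\cdots$, and put $A=Q_{z^{-1}}w$. Then $-e\preceq A\preceq e$, and the Peirce components of $v$ are

$$v_{ij}=\frac{2z_iz_j}{z_i+z_j}A_{ij}.$$

In particular, $N(\sum_iv_{ii})\le1$.

Bisect the index set repeatedly, as evenly as possible. In at most $\ell$ generations, each pair $i<j$ is separated exactly once, when some interval $I$ is split into a lower half $I^-\ni i$ and an upper half $I^+\ni j$. Let $v_I$ and $A_I$ be the sums of the components of $v$ and $A$ indexed by $I^-\times I^+$. With $d_\pm=\sum_{i\in I^\pm}c_i$, we have

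$$A_I=\tfrac12(Q_{d_-+d_+}-Q_{d_--d_+})A .$$

By Property 2.1(c), $-e\preceq A_I\preceq e$.

Put $\tau=\max_{i\in I^-}z_i$. For $i\in I^-$ and $j\in I^+$, the numbers $\alpha_i=z_i/\tau$ and $\beta_j=\tau/z_j$ lie in $(0,1]$. For $n\ge0$ define $u_n=\sum_{l\in I}u_{n,l}c_l$ by

$$u_{n,i}=z_i(1-2\alpha_i)^n,\qquad u_{n,j}=\frac{2\tau}{2+\beta_j}\Big(\frac{3\beta_j}{2+\beta_j}\Big)^n .$$

Then $|u_{n,l}|\le\min\{z_l,\tau\}$ for all $l\in I$. Summing a geometric series gives

$$\sum_{n\ge0}3^{-n}\tau^{-1}u_{n,i}u_{n,j}=\frac{z_i}{1+\alpha_i\beta_j}=\frac{z_iz_j}{z_i+z_j}.$$

Hence $v_I=2\sum_n3^{-n}b_{I,n}$, where $b_{I,n}:=\tau^{-1}Q_{u_n}A_I$. By Property 2.1(c),

$$b_{I,n}^2=\tau^{-2}Q_{u_n}Q_{A_I}u_n^2\preceq Q_{u_n}A_I^2\preceq u_n^2\preceq\sum_{l\in I}z_l^2c_l .$$

For fixed $n$, the elements $b_{I,n}$ of one generation have pairwise zero Jordan products, so their sum has $N$-norm at most $1$. Each generation therefore contributes at most $2\sum_n3^{-n}=3$ to $N(v)$. □

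**Lemma 3.6.** *Suppose that $\Psi$ is $C^2$, that $H$ is $\Lambda$-Lipschitz, and that on $\Omega$*

$$\|H(\phi)L_z^{-1}\|\le M_1,\qquad-M_2z^2\preceq G(\phi)\preceq M_2z^2 .$$

*Then $\nabla^2\Psi$ is globally Lipschitz with constant $\gamma^3\Lambda+6\gamma M_1+6\sqrt2(1+3\ell)M_2$.*

**Proof.** Let $\xi,\eta$ be unit vectors. Along a segment in $\Omega$ with direction $\eta$, the operator $H=H(\phi)$ is Lipschitz, and its derivative satisfies $\|\dot H\|\le\gamma\Lambda$ almost everywhere.

Differentiate $\Psi_{\xi\xi}=\langle H\phi_\xi,\phi_\xi\rangle+\langle G(\phi),z_{\xi\xi}\rangle$ along the segment. By (5), with $v=L_z^{-1}G(\phi)$,

$$\begin{aligned}
\Psi_{\xi\xi\eta}={}&\langle\dot H\phi_\xi,\phi_\xi\rangle+2\langle\phi_\xi,Hz_{\xi\eta}\rangle+\langle\phi_\eta,Hz_{\xi\xi}\rangle\\
&-\langle z_\eta,L_vz_{\xi\xi}\rangle-2\langle z_\xi,L_vz_{\xi\eta}\rangle .
\end{aligned}\tag{12}$$

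By Lemma 2.1(b), the first line is at most $\gamma^3\Lambda+6\gamma M_1$ in modulus, and the second is at most $6\|L_vL_z^{-1}\|$. Now apply Lemmas 3.5 and 2.2(b). □

**Lemma 3.7.** *The Hessian of $\Theta_3(s):=\frac13\operatorname{tr}|s|^3$ is $2$-Lipschitz and satisfies $(\nabla^2\Theta_3(s))^2\preceq4L_{s^2}$.*

**Proof.** For $g(t)=t|t|$ we have $0\le g^{[1]}(a,b)\le|a|+|b|$. So Property 2.1(e) gives the second assertion.

For the first, let $s=\sum\lambda_ic_i$ and $h=\sum h_ic_i+\sum_{i<j}h_{ij}$ with $h_{ij}\in V_{ij}$. Then $\operatorname{tr}h^3=\sum_{i\le j\le l}t_{ijl}$, where for $i<j<l$

$$t_{iii}=h_i^3,\quad t_{iij}=\tfrac32h_i\|h_{ij}\|^2,\quad t_{ijj}=\tfrac32h_j\|h_{ij}\|^2,\quad t_{ijl}=6\langle h_{ij}\circ h_{jl},h_{il}\rangle .$$

Let $\hat h$ be the real symmetric matrix with diagonal entries $|h_i|$ and off-diagonal entries $\|h_{ij}\|/\sqrt2$. By Property 2.1(b),

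$$\sum|t_{ijl}|\le\operatorname{tr}\hat h^3\le\|\hat h\|_F^3=\|h\|^3 .$$

For every polynomial $\theta$ we have

$$D^3(\operatorname{tr}\theta)(s)[h,h,h]=2\sum_{i\le j\le l}(\theta')^{[2]}(\lambda_i,\lambda_j,\lambda_l)\,t_{ijl}.\tag{13}$$

Indeed, take $\theta(t)=-\log(1-\varepsilon t)$ with $\varepsilon$ small, so that $\operatorname{tr}\theta(s)=-\log\det(e-\varepsilon s)$. Both sides then equal $2\varepsilon^3\operatorname{tr}(Q_{(e-\varepsilon s)^{-1/2}}h)^3$. Comparing powers of $\varepsilon$ proves (13) for all monomials.

The norm of a symmetric trilinear form on a Euclidean space is attained on the diagonal. So, on the convex set of elements with spectrum in $[-R,R]$, the Hessian of $\operatorname{tr}\theta$ is Lipschitz with constant $\max_{[-R,R]}|\theta'''|$.

Using Bernstein polynomials, choose $\theta_n$ with $\theta_n''\to2|t|$ uniformly on $[-R,R]$ and $|\theta_n'''|\le2$ there. The Hessians converge to $\nabla^2\Theta_3$ by Property 2.1(e), and $R$ is arbitrary. □

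**Theorem 3.2.** *Let $K$ be a symmetric cone.*

(a) *If $\Theta\circ\phi_{\rm FB}$ is $C^2$, then its Hessian is globally Lipschitz if and only if $\nabla^2\Theta$ is.*

(b) *The FB merit function $\psi_3$ is $C^2$, and its Hessian is globally Lipschitz and semismooth. The least Lipschitz constant $\mathcal L$ of the Hessian satisfies*

$$\kappa\,(1+\log_2r)\le\mathcal L\le177+149\lceil\log_2r\rceil$$

*with an absolute constant $\kappa>0$. In particular, $\mathcal L\le326$ for every product of second-order cones.*

**Proof.** (a) As $t\to\infty$, the maps

$$s\mapsto\phi_{\rm FB}(-s,te)=s+t\big[(e+s^2/t^2)^{1/2}-e\big]$$

converge to the identity, locally uniformly with all derivatives. Since $\Theta\in C^2$ by Theorem 3.1, any Lipschitz constant of $\nabla^2\Psi$ is also one for $H$.

Conversely, let $H$ be $\Lambda$-Lipschitz. By Theorem 3.1, Lemma 3.4 and (2), every $s$ and every primitive idempotent $c$ satisfy

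$$\|H(s)c\|\le\sqrt2\,\Lambda\langle s^2,c\rangle^{1/2},\qquad|\langle G(s),c\rangle|\le\Lambda\langle s^2,c\rangle .$$

The second bound and Lemma 2.1(a) allow $M_2=\gamma^2\Lambda$. The first bound and (3) give $\|H(\phi)L_z^{-1}m\|\le4\gamma\Lambda$ for each unit vector $m$ in a Peirce space of $z$. So Lemma 3.6 applies with $M_1=4\gamma\Lambda\sqrt{\dim V}$.

(b) *Regularity and the upper bound.* The function $\Theta_3$ is $C^2$ and satisfies (S). It also satisfies (N$_2$), because $\Theta_3(s+tc)=\Theta_3(s)+|t|^3/3$ when $c$ is primitive and $c\circ s=0$. So $\psi_3$ is $C^2$ by Theorem 3.1.

By Lemmas 3.7 and 2.1(a), and by (1),

$$\pm G(\phi)\preceq\phi^2\preceq\gamma^2z^2,\qquad H(\phi)^2\preceq4L_{\phi^2}\preceq8\gamma^2L_z^2 .$$

Lemma 3.6 with $\Lambda=2$, $M_1=2\sqrt2\gamma$ and $M_2=\gamma^2$ gives the upper bound. The Hessian is semialgebraic and Lipschitz, hence semismooth by [1].

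*The lower bound.* For a primitive idempotent $c$ and $t>0$ we have $\psi_3(-tc,0)=8t^3/3$, so $\mathcal L\ge16$. It therefore suffices to prove that

$$\mathcal L\ge\frac{\ln m}{9\pi}-129\qquad\text{for }m=\lfloor(r-1)/2\rfloor\ge2.\tag{14}$$

A simple algebra of rank $r\ge5$ consists of Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$. It thus contains $\mathbb S^{2m+1}$ with the same trace, and we work in this subalgebra.

Since $2\gamma^3+12\sqrt2\gamma^2<128$, formula (12) with $\eta=\xi$ shows that, at points of $\Omega$ where $\phi\succ0$,

$$3\,|\langle v\circ z_\xi,z_{\xi\xi}\rangle|\le(\mathcal L+128)\|\xi\|^3,\qquad v=L_z^{-1}\phi^2.\tag{15}$$

Let $B$ be the $m\times m$ matrix with zero diagonal and entries $1/(i-j)$ elsewhere. Hilbert's inequality gives $\|B\|\le\pi$. For $M>1$ put

$$E=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad A=\tfrac18\big(I+\pi^{-1}B\otimes E\big),\qquad Z=\operatorname{diag}(M,\dots,M^m)\otimes I_2 .$$

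The matrix $A$ is symmetric, with $0\preceq A\preceq\frac14I$. Define $P=(ZAZ)^{1/2}$ and $R=(Z^2-P^2)^{1/2}$. In the operator norm,

$$\|PZ^{-1}\|\le\tfrac12,\qquad\|R^{-1}Z\|\le\tfrac2{\sqrt3},\qquad\|R^{-1}P\|\le\tfrac1{\sqrt3}.$$

Also $P\preceq Z/2$, by operator monotonicity of the square root.

Take the block diagonal matrices $p=0\oplus P$ and $q=\varepsilon\oplus R$, where $\varepsilon>0$. Then $z=\varepsilon\oplus Z$, $\phi=\varepsilon\oplus(Z-\sqrt2P)\succ0$, and $v=\varepsilon\oplus Y$ with

$$Y=Z-2\sqrt2P+2L_Z^{-1}(ZAZ).$$

Given unit vectors $a,w\in\mathbb R^{2m}$, put $b=R^{-1}(Zw-Pa)$ and

$$\xi_1=\begin{pmatrix}1&a^{\rm T}\\a&0\end{pmatrix},\qquad\xi_2=\begin{pmatrix}0&b^{\rm T}\\b&0\end{pmatrix}.$$

Then $\|b\|\le\sqrt3$, so $\|\xi\|\le3$. By (5), the matrix $z_\xi$ has zero diagonal blocks, and its off-diagonal column is

$$w_\varepsilon=(Z+\varepsilon I)^{-1}(Zw+\varepsilon b).$$

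Again by (5), the off-diagonal column of $z_{\xi\xi}$ is $2(Z+\varepsilon I)^{-1}a$. Therefore

$$\langle v\circ z_\xi,z_{\xi\xi}\rangle=2w_\varepsilon^{\rm T}(Y+\varepsilon I)(Z+\varepsilon I)^{-1}a\;\longrightarrow\;2w^{\rm T}YZ^{-1}a\qquad(\varepsilon\downarrow0).$$

Maximizing over $a$ and $w$ in (15) gives $\mathcal L\ge\frac29\|YZ^{-1}\|-128$.

The $(i,j)$ block of the matrix $\big(L_Z^{-1}(ZAZ)\big)Z^{-1}$ is $2M^i/(M^i+M^j)$ times the corresponding block of $A$. As $M\to\infty$, this matrix tends to $A+\frac1{8\pi}\widetilde B\otimes E$, where $\widetilde B_{ij}=|B_{ij}|$. Testing on the vector of ones gives $\|\widetilde B\|\ge2(\ln m-1)$. Hence

$$\liminf_{M\to\infty}\|YZ^{-1}\|\ge\frac{\ln m-1}{2\pi}-\frac12-1-\sqrt2\ge\frac{\ln m}{2\pi}-4,$$

which proves (14). □

Finally, the stationary point argument used for $\psi_{\rm FB}$ in [3] carries over to $\psi_3$.

**Proposition 3.1.** *Let $F:V\to V$ be monotone and $C^1$. Every stationary point of $\zeta\mapsto\psi_3(\zeta,F(\zeta))$ satisfies $\zeta\in K$, $F(\zeta)\in K$ and $\langle\zeta,F(\zeta)\rangle=0$.*

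**Proof.** On $\Omega$ we have $\nabla_x\psi_3=(L_x-L_z)v$ and $\nabla_y\psi_3=(L_y-L_z)v$, where $v=L_z^{-1}(\phi\circ|\phi|)$. Since $L_x^2+L_y^2=L_p^2+L_q^2\preceq L_z^2$,

$$2\langle\nabla_x\psi_3,\nabla_y\psi_3\rangle=\|\phi\circ v\|^2+\langle(L_z^2-L_x^2-L_y^2)v,v\rangle\ge\|\phi\circ v\|^2 .$$

Also $\langle\phi\circ v,z\rangle=\langle\phi,z\circ v\rangle=3\psi_3$. The Cauchy–Schwarz inequality and continuity give, on all of $V\times V$,

$$2(\|x\|^2+\|y\|^2)\,\langle\nabla_x\psi_3,\nabla_y\psi_3\rangle\ge9\psi_3^2 .$$

At a stationary point, $\nabla_x\psi_3=-DF(\zeta)^*\nabla_y\psi_3$. By monotonicity the left side is then nonpositive, so $\psi_3=0$. □

For affine $F$, Theorem 3.2 shows that $\psi_3(\zeta,F(\zeta))$ has the globally Lipschitz Hessian required by cubic regularization [13]. This Hessian vanishes at solutions, so fast local convergence does not follow. By Corollary 3.1, on a nonpolyhedral symmetric cone no change of the outer function can supply a third derivative.
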